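\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\Pp}{\mathbb P}
\newcommand{\Ep}{\mathbb E}
\newcommand{\ind}{\mathbb I}
\newcommand{\bF}{\overline F}
\newcommand{\bG}{\overline G}
\newcommand{\bH}{\overline H}
\newcommand{\toP}{\xrightarrow{\Pp}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Powered Nelson--Aalen Tail Index Estimation\\ under Random Censoring:\\ A Short Proof of the Full-Range Theory}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the weighted Gaussian approximation, consistency and asymptotic normality obtained by Necir, Guesmia and Meraghni for a powered Nelson--Aalen estimator of the tail index of censored Pareto-type data. The proof combines the ordinary Donsker theorem with one distribution-free maximal inequality, in which the hazard error is weighted by a power of the number at risk. It covers every limiting uncensored proportion $0<p<1$. It also shows that the truncation and the second-order condition on the censoring distribution can be omitted, and that the restriction $\beta>1$ on the power parameter can be relaxed to $\beta>1/2$.
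\end{abstract}

\noindent\textbf{Mathematics Subject Classification:} 62G32; 62G20; 60F17.

\section{Introduction}\label{sec1}
Under random right censoring, the data are the pairs
\[
Z_l=\min(X_l,C_l),\qquad \delta_l=\ind_{\{X_l\le C_l\}},\qquad 1\le l\le n.
\]
The lifetimes $X_l$ and censoring times $C_l$ are positive and mutually independent, with continuous distribution functions $F$ and $G$. A bar denotes a survival function, so the distribution function $H$ of $Z_l$ satisfies $\bH=\bF\,\bG$. Both tails are of Pareto type: for some $\gamma_1,\gamma_2>0$ and all $x>0$,
\begin{equation}\label{RV}
\frac{\bF(tx)}{\bF(t)}\longrightarrow x^{-1/\gamma_1},\qquad
\frac{\bG(tx)}{\bG(t)}\longrightarrow x^{-1/\gamma_2},\qquad t\to\infty.
\end{equation}
The parameter to be estimated is $\gamma_1$. Set
\[
\frac1\gamma=\frac1{\gamma_1}+\frac1{\gamma_2},\qquad p=\frac{\gamma}{\gamma_1}\in(0,1),\qquad q=1-p.
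\]
Far in the tail, a proportion $p$ of the observations is uncensored. Estimation uses the $k=k_n$ largest observations, where
\begin{equation}\label{intermediate}
k\longrightarrow\infty,\qquad k/n\longrightarrow0.
\end{equation}

The bias is described by a second-order condition: for some $\tau_1\le0$, some eventually nonzero $A_1(t)\to0$ and all $x>0$,
\begin{equation}\label{second}
\frac{\bF(tx)/\bF(t)-x^{-1/\gamma_1}}{A_1(t)}\longrightarrow x^{-1/\gamma_1}\psi(x),
\qquad \psi(x)=\frac1{\gamma_1^2}\int_1^xu^{\tau_1/\gamma_1-1}\,du.
\end{equation}
Thus $\psi(x)=(x^{\tau_1/\gamma_1}-1)/(\tau_1\gamma_1)$ when $\tau_1<0$. We write
\[
U_H(t)=\inf\{z:\bH(z)\le1/t\},\qquad h=U_H(n/k),\qquad \lambda_n=\sqrt k\,A_1(h).
\]

\subsection{The powered Nelson--Aalen estimator}
Order the observations as $Z_{1:n}<\dots<Z_{n:n}$, and let $\delta_{(i)}$ be the indicator attached to the $i$th largest. The threshold and the relative excesses are
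\[
t_n=Z_{n-k:n},\qquad x_i=Z_{n-i+1:n}/t_n,\qquad 1=x_{k+1}<x_k<\dots<x_1.
\]
For $x\ge1$, the Nelson--Aalen survival ratio, its population counterpart and the cumulative hazard error are
\[
Q_n(x)=\exp\Big\{-\sum_{i\le k:\,x_i\le x}\frac{\delta_{(i)}}i\Big\},\qquad
Q_F(x)=\frac{\bF(xt_n)}{\bF(t_n)},\qquad
\Delta_n(x)=\log\frac{Q_F(x)}{Q_n(x)}.
\]
For an integer $1\le m_n\le k$ and a possibly random exponent $\alpha_n>0$, consider
\begin{equation}\label{estimator}
\widehat\gamma_{1,k}=\alpha_n^2\sum_{i=m_n}^k\frac{\delta_{(i)}}i\,Q_n(x_i-)^{\alpha_n}\log x_i.
\end{equation}
Its \emph{right-continuous version} has $Q_n(x_i)$ in place of $Q_n(x_i-)$. The estimator of \citet{NGM2026}, hereafter NGM, is the case
\[
\alpha_n=\frac{\beta}{\widehat p_k},\qquad \widehat p_k=\frac1k\sum_{i=1}^k\delta_{(i)},
\]
with any convention when $\widehat p_k=0$. For $\beta>1$ and $m_n\to\infty$, NGM prove a weighted Gaussian approximation for $Q_n^{\beta/p}$ and deduce consistency and asymptotic normality for every $0<p<1$.

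\subsection{Earlier Gaussian theory}
The adapted Hill estimator is asymptotically normal for all $p$ \citep{EFG2008}. For the Kaplan--Meier integral of \citet{WW2014} and the Nelson--Aalen integral of \citet{MNS2025}, Gaussian limits are known when $p>1/2$. \citet{BWW2019} reach stronger censoring by Box--Cox damping, and weighted versions of both integrals were proposed by \citet{NGM2025}.

At the process level, \citet{Csorgo1996} approximates the ordinary hazard process up to large order statistics. \citet{BO2024} prove convergence of the tail Nelson--Aalen process on compact intervals under negligible-bias conditions. \citet{Necir2026} obtains weighted limits for trimmed multivariate tail processes at deterministic thresholds, using empirical-process bounds on radial bands, and identifies the critical weight.

Our contribution is a shorter proof of Theorems 1--3 of NGM, assembled from classical devices. The hazard martingale is due to \citet{Aalen1978} and is also used by NGM. Moving a monotone weight inside a martingale integral is an idea of \citet{Gill1983}. On compact intervals we integrate by parts as \citet{BC1974} do, after conditioning on the threshold as in \citet{BR2023} and coding each marked observation by one uniform variable as in \citet{EK1992} and NGM.

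\subsection{Why the proof is short}
Let $Y(z)=\#\{l:Z_l\ge z\}$ be the number at risk. At the successive observations above the threshold, $Y$ takes the values $k,k-1,\dots,1$, whatever $F$ and $G$ may be. A martingale integral whose integrand is a function of $Y$ therefore has a deterministic bound on its quadratic variation. Doob's inequality turns this into
\begin{equation}\label{maximal}
\Ep\sup_{1\le x\le x_1}Y(xt_n)^{2b}\Delta_n(x)^2\le16\sum_{i=1}^ki^{2b-2},\qquad b\ge0.
\end{equation}
For $b=0$, this keeps $Q_n$ within a tight factor of $Q_F$ up to the largest observation. For $b$ slightly above $1/2$, it bounds the growth of $\sqrt k\Delta_n$. Together these bounds make large $x$ negligible, so a Gaussian approximation is needed only on compact intervals. This replaces the weighted empirical coupling, the quadratic hazard remainders and the dyadic decompositions of NGM.

Two further choices shorten the passage to the estimator. First, we center $Q_n^{\alpha_n}$ at $x^{-\alpha_n/\gamma_1}$, with the same random exponent. Because
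\begin{equation}\label{invariance}
\alpha\int_1^\infty x^{-\alpha/\gamma_1}\,\frac{dx}x=\gamma_1\qquad\text{for every }\alpha>0,
\end{equation}
we need neither a rate for $\widehat p_k$ nor a derivative in the exponent. Second, the bias and the random error add on the logarithmic scale, so one use of the mean value theorem linearizes both.

Section~\ref{sec2} contains the statements. Appendix~\ref{app:proofs} deduces them from three lemmas, which are proved in Appendix~\ref{app:aux}. No result of NGM is used.

\section{Full-range asymptotic theory}\label{sec2}
Fix $0<p<1$ and $\beta>1/2$. All that we require of the exponent is
\begin{equation}\label{exponent}
\alpha_n\toP a:=\beta/p.
\end{equation}
By Lemma~\ref{lem:compact}, the choice $\alpha_n=\beta/\widehat p_k$ satisfies \eqref{exponent} under \eqref{RV} and \eqref{intermediate}. Note that $a/\gamma_1=\beta/\gamma$.

The uncensored ($j=1$) and censored ($j=2$) tail empirical processes are
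\[
w_{n,j}(x)=\frac{\#\{l:Z_l>xt_n,\ \delta_l=2-j\}-n\bH_j(xt_n)}{\sqrt k},\qquad
\bH_j(z)=\Pp(Z_1>z,\ \delta_1=2-j).
\]
We work on the probability space of Lemma~\ref{lem:compact}. There $w_{n,j}(x)\to W_j(x^{-1/\gamma})$, where $W_1$ and $W_2$ are independent Wiener processes with covariances $p\min(s,t)$ and $q\min(s,t)$. For $0<s\le1$ and $x\ge1$, put
\begin{gather}
\mathcal A(s)=W_1(1)-\frac{W_1(s)}s+\int_s^1\frac{qW_1(v)-pW_2(v)}{v^2}\,dv,\label{defA}\\
\mathbb G(x)=-ax^{-\beta/\gamma}\mathcal A(x^{-1/\gamma}),\qquad
\mathbb B(x)=ax^{-\beta/\gamma}\psi(x),\notag\\
S_n(x)=\sqrt k\,\{Q_n(x)^{\alpha_n}-x^{-\alpha_n/\gamma_1}\}.\notag
\end{gather}

\begin{theorem}[Weighted Gaussian approximation]\label{thm1}
Assume \eqref{RV}, \eqref{intermediate} and \eqref{exponent}, and let $0<\zeta<\beta-1/2$. Then
\begin{equation}\label{ga-first}
\sup_{1\le x\le x_1}x^{\zeta/\gamma}\big|\sqrt k\{Q_n(x)^{\alpha_n}-Q_F(x)^{\alpha_n}\}-\mathbb G(x)\big|\toP0.
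\end{equation}
If also \eqref{second} holds and $\lambda_n=O(1)$, then
\begin{equation}\label{ga-second}
\sup_{1\le x\le x_1}x^{\zeta/\gamma}\big|S_n(x)-\mathbb G(x)-\lambda_n\mathbb B(x)\big|\toP0.
\end{equation}
If moreover $m_n\to\infty$ and $m_n/k\to0$, then, with $T_n=U_H(n/m_n)/t_n$,
\begin{equation}\label{ga-truncated}
\sup_{1\le x\le T_n}x^{\zeta/\gamma}\big|S_n(x)-S_n(T_n)-\mathbb G(x)-\lambda_n\mathbb B(x)\big|\toP0,
\end{equation}
and $T_n^{\zeta/\gamma}\{|\mathbb G(T_n)|+|\lambda_n\mathbb B(T_n)|\}\toP0$.
\end{theorem}

\begin{theorem}[Consistency]\label{thm2}
Assume \eqref{RV}, \eqref{intermediate}, \eqref{exponent} and $m_n/k\to0$. Then $\widehat\gamma_{1,k}$ and its right-continuous version converge in probability to $\gamma_1$.
\end{theorem}

The fluctuations of the estimator are given by the centered Gaussian variable
\begin{equation}\label{defN}
N(\beta)=\frac{\beta(p+\beta-1)}pI_1+\beta I_2-\frac\beta pW_1(1),\qquad
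I_j=\int_0^1s^{\beta-2}W_j(s)\,ds.
\end{equation}

\begin{theorem}[Asymptotic normality]\label{thm3}
Assume \eqref{RV}--\eqref{second}, \eqref{exponent}, $\lambda_n=O(1)$ and
\begin{equation}\label{rate}
\sqrt k\,(m_n/k)^b\longrightarrow0\qquad\text{for some }0<b<\beta.
\end{equation}
Then, for both versions of the estimator,
\begin{equation}\label{expansion}
\sqrt k\,(\widehat\gamma_{1,k}-\gamma_1)=\gamma_1N(\beta)+\frac{\beta}{\beta-p\tau_1}\lambda_n+o_{\Pp}(1).
\end{equation}
In particular, when $\lambda_n\to\lambda\in\mathbb R$,
\begin{equation}\label{clt}
\sqrt k\,(\widehat\gamma_{1,k}-\gamma_1)\xrightarrow{\mathcal D}
\mathcal N\left(\frac{\lambda\beta}{\beta-p\tau_1},\ \frac{\gamma_1^2}p\,\frac{\beta^2}{2\beta-1}\right).
\end{equation}
\end{theorem}

\begin{remark}[Comparison with NGM]
The substitution $v=u^{-1/\gamma}$ in \eqref{defA} shows that $-x^{-1/\gamma_1}\mathcal A(x^{-1/\gamma})$ is their process $J_n(x)$, so $\mathbb G$ is their $\mathbb G_n^{(\beta)}$. For $\alpha_n\equiv a$, the difference $S_n(x)-S_n(T_n)$ is their $\mathbb T_n^{(\beta)}(x)$, and \eqref{ga-truncated} is their Theorem~1. Their condition $\sqrt k(m_n/k)^{\beta-\zeta}\log(k/m_n)\to0$ implies \eqref{rate} with $b=\beta-\zeta$. Hence Theorems~\ref{thm2} and~\ref{thm3}, with $\alpha_n=\beta/\widehat p_k$, contain their Theorems~2 and~3. Here $m_n=1$ and $1/2<\beta\le1$ are also allowed, and $G$ is subject only to \eqref{RV}.
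\end{remark}

\begin{remark}[Comparison with the unpowered estimator]
If $p>1/2$, we may take $\beta=p$, $\alpha_n\equiv1$ and $m_n=1$. Then \eqref{estimator} is the estimator of \citet{MNS2025}, and \eqref{clt} is its known limit $\mathcal N(\lambda/(1-\tau_1),\,p\gamma_1^2/(2p-1))$. The weak-censoring restriction is thus an instance of $\beta>1/2$.
\end{remark}

\section{Conclusion}
Weighting the hazard error by the number at risk controls the Nelson--Aalen ratio over the whole observed tail and reduces the full-range theory to convergence on compact intervals. Truncation plays no part in the limit law, although it may matter in finite samples. The results are for fixed $p$ and $\beta$. The limiting variance diverges as $\beta\downarrow1/2$, and we make no claim for $\beta\le1/2$.

\appendix
\section{Proofs of the main results}\label{app:proofs}
We use the following standard facts.

\begin{enumerate}
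\item[(F1)] \emph{Regular variation} \citep[Appendix B.1]{dHF2006}. If $R$ is regularly varying with index $\rho$, then $R(tx)/R(t)\to x^\rho$ locally uniformly in $x>0$. For each $\eps>0$, Potter's bounds $\frac12x^{\rho-\eps}\le R(tx)/R(t)\le2x^{\rho+\eps}$ hold for all $x\ge1$ once $t$ is large. Under \eqref{RV}, $U_H$ is regularly varying with index $\gamma$.

\item[(F2)] \emph{Drees's inequality} \citep[Theorems B.2.1 and B.2.18]{dHF2006}. Let $f$ be measurable, $c(t)>0$ and $\rho\le0$, and suppose that
\[
e_t(x):=\frac{f(tx)-f(t)}{c(t)}-\int_1^xu^{\rho-1}du\longrightarrow0\qquad\text{for all }x>0.
\]
Then $c$ is asymptotically equivalent to a regularly varying function, and $\sup_{x\ge1}x^{-\eps}|e_t(x)|\to0$ for every $\eps>0$.

\item[(F3)] \emph{The hazard martingale} \citep[Chapters 2 and 3]{Gill1980}. Let $\nu(z)=\#\{l:Z_l\le z,\delta_l=1\}$, $\Lambda_F=-\log\bF$ and $dM=d\nu-Y\,d\Lambda_F$. If $K$ is bounded and predictable for the filtration of the data observed up to time $z$, then $\int_0^zK\,dM$ is a square-integrable martingale and
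\[
\Ep\Big(\int_0^\infty K\,dM\Big)^2=\Ep\int_0^\infty K^2\,d\nu.
\]

\item[(F4)] \emph{Donsker's theorem in almost sure form} \citep[Section 3.1]{SW1986}. On some probability space there are a Brownian bridge $B$ and, for each $k$, a uniform sample of size $k$ whose empirical process $\mathbb U_k$ satisfies $\sup_{[0,1]}|\mathbb U_k-B|\to0$ almost surely.

\item[(F5)] \emph{The Helly--Bray lemma.} Let $1<T\le\infty$. Suppose that measurable functions $f_n$ and monotone right-continuous functions $g_n$ converge uniformly on $[1,T]$ to finite continuous functions $f$ and $g$. Then $\int_{(1,x]}f_n\,dg_n\to\int_1^xf\,dg$ uniformly in $x\le T$. (Approximate $f$ by step functions.)
\end{enumerate}

The notation $V_n(x)\lesssim v_n(x)$ means that $|V_n(x)|/v_n(x)=O_{\Pp}(1)$ uniformly over $1\le x\le x_1$. Bounds containing $\eps$ hold for every $\eps>0$. Under \eqref{RV} and \eqref{intermediate}, Lemma~\ref{lem:envelope} gives
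\begin{equation}\label{envelopes}
x^{-1/\gamma-\eps}\lesssim\frac{Y(xt_n)}k,\qquad
Q_n(x)\lesssim x^{-1/\gamma_1+\eps},\qquad
\sqrt k\,\Delta_n(x)\lesssim x^{1/(2\gamma)+\eps}.
\end{equation}
Lemma~\ref{lem:compact} gives, almost surely, $t_n/h\to1$, $x_1\to\infty$ and
\begin{equation}\label{compact}
Q_n(x)\to x^{-1/\gamma_1},\qquad \sqrt k\,\Delta_n(x)\to\mathcal A(x^{-1/\gamma}),\qquad\text{locally uniformly in }x\ge1.
\end{equation}

\subsection{Proof of Theorem 1: Weighted Gaussian approximation}
We begin with \eqref{ga-second}. For $f(t)=\log\{t^{1/\gamma_1}\bF(t)\}$, condition \eqref{second} says that $\{f(tx)-f(t)\}/A_1(t)\to\psi(x)$. In particular the continuous function $f(2t)-f(t)$ is eventually nonzero, so it and $A_1$ eventually have constant sign. Apply (F2) to $\pm f$, with $c=|A_1|/\gamma_1^2$. Since $t_n/h\to1$, we get $A_1(t_n)/A_1(h)\to1$ and
\begin{equation}\label{bias}
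\sup_{x\ge1}x^{-\eps}\big|\sqrt k\log\{x^{1/\gamma_1}Q_F(x)\}-\lambda_n\psi(x)\big|\toP0.
\end{equation}

The mean value theorem for $y\mapsto e^{\alpha_ny}$ gives
\begin{equation}\label{mvt}
S_n(x)=\alpha_n\theta_n(x)^{\alpha_n}\Big[-\sqrt k\,\Delta_n(x)+\sqrt k\log\{x^{1/\gamma_1}Q_F(x)\}\Big],
\end{equation}
with $\theta_n(x)$ between $Q_n(x)$ and $x^{-1/\gamma_1}$. On a fixed interval $[1,T]$, we apply \eqref{exponent}, \eqref{compact} and \eqref{bias}. Up to uniform $o_{\Pp}(1)$ errors, the factor $\alpha_n\theta_n^{\alpha_n}$ equals $ax^{-\beta/\gamma}$ and the bracket equals $-\mathcal A(x^{-1/\gamma})+\lambda_n\psi(x)$. Therefore
\begin{equation}\label{near}
\sup_{1\le x\le T}|S_n(x)-\mathbb G(x)-\lambda_n\mathbb B(x)|\toP0.
\end{equation}

On the whole of $[1,x_1]$, \eqref{envelopes} and \eqref{bias} show that the factor is $\lesssim x^{-\beta/\gamma+\eps}$ and the bracket is $\lesssim x^{1/(2\gamma)+\eps}$. Wiener paths satisfy $W_j(s)=O(s^{1/2-\eps})$, so $\mathcal A(s)=O(s^{-1/2-\eps})$ on $(0,1]$ almost surely. Also $0\le\psi(x)\le\gamma_1^{-2}\log x$. Hence, for a fixed $\zeta'\in(\zeta,\beta-1/2)$,
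\begin{equation}\label{far}
|S_n(x)|+|\mathbb G(x)|+|\lambda_n\mathbb B(x)|\lesssim x^{-\zeta'/\gamma},
\end{equation}
and the bounds on $\mathbb G$ and $\mathbb B$ hold for all $x\ge1$. By \eqref{near} and \eqref{far}, the supremum in \eqref{ga-second} is at most $o_{\Pp}(1)+O_{\Pp}(1)T^{(\zeta-\zeta')/\gamma}$, where the $O_{\Pp}(1)$ term does not depend on $T$. Letting $n\to\infty$ and then $T\to\infty$ proves \eqref{ga-second}.

For \eqref{ga-first}, center at $Q_F(x)$ instead of $x^{-1/\gamma_1}$. The second term in the bracket of \eqref{mvt} disappears, so \eqref{bias} is not needed. By (F1), $\theta_n$ keeps the same limit and the same bound, and the argument applies with $\lambda_n=0$.

Finally, $T_n\toP\infty$ by (F1), because $t_n/h\to1$ and $k/m_n\to\infty$. Also $\Pp(T_n>x_1)=(1-m_n/n)^n\to0$. We may thus evaluate \eqref{far} at $T_n$, which gives
\[
T_n^{\zeta/\gamma}\{|S_n(T_n)|+|\mathbb G(T_n)|+|\lambda_n\mathbb B(T_n)|\}\toP0.
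\]
With \eqref{ga-second}, this proves the remaining assertions.\qed

\subsection{Proof of Theorem 2: Consistency}
We compare both versions of the estimator with the untruncated integral
\[
\Phi_n=\alpha_n\int_1^{x_1}Q_n(x)^{\alpha_n}\frac{dx}x.
\]
By the first limit in \eqref{compact} and the integrable bound $Q_n(x)^{\alpha_n}\lesssim x^{-\beta/\gamma+\eps}$, we have $\Phi_n\toP a\int_1^\infty x^{-\beta/\gamma-1}dx=\gamma_1$.

Put $y_i=\alpha_n\delta_{(i)}/i$ and $g_i=Q_n(x_i-)^{\alpha_n}\log x_i$, and fix $0<b<\beta$. Since $Y(x_it_n)=i$, the first two bounds in \eqref{envelopes}, with $\eps$ small, give
\begin{equation}\label{ranks}
g_i+x_i^{-\alpha_n/\gamma_1}\le O_{\Pp}(1)\,x_i^{-\beta/\gamma+\eps}\le O_{\Pp}(1)\,(i/k)^b,\qquad\text{uniformly in }1\le i\le k.
\end{equation}
The step function $Q_n^{\alpha_n}$ is multiplied by $e^{-y_i}$ at $x_i$, so integration by parts yields
\[
\Phi_n=\alpha_ne^{-y_1}g_1+\alpha_n\sum_{i=1}^k(1-e^{-y_i})g_i.
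\]
The two versions of the estimator are $\alpha_n\sum_{i=m_n}^ky_ig_i$ and $\alpha_n\sum_{i=m_n}^ky_ie^{-y_i}g_i$. For $y\ge0$ we have $y-y^2\le ye^{-y}\le1-e^{-y}\le y$. Hence, for either version,
\begin{align}
|\widehat\gamma_{1,k}-\Phi_n|
&\le\alpha_n\Big\{g_1+\sum_{i<m_n}y_ig_i+\sum_{i\le k}y_i^2g_i\Big\}\notag\\
&=O_{\Pp}(k^{-b})\Big\{\sum_{i\le m_n}i^{b-1}+\sum_{i\le k}i^{b-2}\Big\}
=O_{\Pp}\Big(\Big(\frac{m_n}k\Big)^b+\frac{\log k}k\Big).\label{discrete}
\end{align}
This tends to zero when $m_n/k\to0$.\qed

\subsection{Proof of Theorem 3: Asymptotic normality}
Take $b$ as in \eqref{rate}; necessarily $b>1/2$. By \eqref{discrete}, $\sqrt k(\widehat\gamma_{1,k}-\Phi_n)\toP0$. Identity \eqref{invariance}, with $\alpha=\alpha_n$, gives
\[
\sqrt k\,(\Phi_n-\gamma_1)=\alpha_n\int_1^{x_1}S_n(x)\frac{dx}x-\gamma_1\sqrt k\,x_1^{-\alpha_n/\gamma_1}.
\]
The last term is $O_{\Pp}(k^{1/2-b})$ by \eqref{ranks} with $i=1$. Integrating \eqref{ga-second}, and using $x_1\to\infty$ and the decay of $\mathbb G$ and $\mathbb B$, we obtain
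\[
\sqrt k\,(\widehat\gamma_{1,k}-\gamma_1)=a\int_1^\infty\mathbb G(x)\frac{dx}x+\lambda_n\,a\int_1^\infty\mathbb B(x)\frac{dx}x+o_{\Pp}(1).
\]
We evaluate the first integral by setting $s=x^{-1/\gamma}$ and applying Fubini's theorem, and the second by parts:
\begin{align*}
a\int_1^\infty\mathbb G(x)\frac{dx}x&=-a^2\gamma\int_0^1s^{\beta-1}\mathcal A(s)\,ds
=a\gamma_1\{(\beta-q)I_1+pI_2-W_1(1)\}=\gamma_1N(\beta),\\
a\int_1^\infty\mathbb B(x)\frac{dx}x&=a\gamma_1\int_1^\infty x^{-a/\gamma_1}\psi'(x)\,dx=\frac a{a-\tau_1}=\frac\beta{\beta-p\tau_1}.
\end{align*}
This proves \eqref{expansion}.

For the variance, let $\phi(v)=\int_v^1s^{\beta-2}ds$, which is square integrable on $(0,1)$ because $\beta>1/2$. Then $I_j=\int_0^1\phi\,dW_j$ and $1-(\beta-1)\phi(v)=v^{\beta-1}$, so \eqref{defN} becomes
\[
N(\beta)=\beta\int_0^1\phi\,d(W_1+W_2)-\frac\beta p\int_0^1v^{\beta-1}\,dW_1(v).
\]
Consequently,
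\[
\operatorname{Var}N(\beta)=\beta^2\int_0^1\{\phi(v)^2-2v^{\beta-1}\phi(v)\}\,dv+\frac{\beta^2}{p(2\beta-1)}.
\]
The integrand is the derivative of $v\phi(v)^2$, which vanishes at $0+$ and at $1$. The integral is therefore zero, and \eqref{clt} follows.\qed

\section{Auxiliary results}\label{app:aux}
\begin{lemma}[Risk-weighted maximal inequality]\label{lem:max}
Inequality \eqref{maximal} holds for all $1\le k<n$ and $b\ge0$.
\end{lemma}
\begin{proof}
Let $K(z)=Y(z)^{b-1}$ if $1\le Y(z)\le k$, that is, if $t_n<z\le Z_{n:n}$, and let $K(z)=0$ otherwise. This is a bounded function of the predictable process $Y$. Put $L(z)=\int_0^zK\,dM$. At the jumps of $\nu$, the process $Y$ takes each value at most once. Doob's inequality and (F3) thus give
\[
\Ep\sup_zL(z)^2\le4\,\Ep\int_0^\infty K^2\,d\nu\le4\sum_{i=1}^ki^{2b-2}.
\]
For $1\le x\le x_1$,
\[
\Delta_n(x)=\int_{(t_n,xt_n]}\frac{dM}Y=\int_{(t_n,xt_n]}Y^{-b}\,dL.
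\]
Here $Y^{-b}$ is a positive nondecreasing step function and $L(t_n)=0$. Summation by parts gives $|\Delta_n(x)|\le2Y(xt_n)^{-b}\sup_z|L(z)|$, and \eqref{maximal} follows.
\end{proof}

The next two proofs use the usual representation of uniform order statistics by the partial sums $\Gamma_i$ of independent unit exponentials:
\begin{equation}\label{gamma}
\big(\bH(Z_{n-i+1:n})\big)_{1\le i\le n}\overset{\mathcal D}=\big(\Gamma_i/\Gamma_{n+1}\big)_{1\le i\le n}.
\end{equation}
In particular, $t_n\toP\infty$ under \eqref{RV} and \eqref{intermediate}.

\begin{lemma}[Bounds up to the largest observation]\label{lem:envelope}
Under \eqref{RV} and \eqref{intermediate}, the three bounds \eqref{envelopes} hold.
\end{lemma}
\begin{proof}
For $x_{i+1}<x\le x_i$ we have $Y(xt_n)=i$. With probability tending to one, Potter's bounds give, for all such $x$ and $i\le k$,
\[
x^{-1/\gamma-\eps}\le2\,\frac{\bH(xt_n)}{\bH(t_n)}\le2\,\frac{\bH(Z_{n-i:n})}{\bH(Z_{n-k:n})}.
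\]
The last ratios are jointly distributed as $\Gamma_{i+1}/\Gamma_{k+1}$, which is $O_{\Pp}(1)\,i/k$ uniformly in $i$ by the strong law of large numbers. This is the first bound.

Lemma~\ref{lem:max} with $b=0$ gives $\Delta_n(x)\lesssim1$. The second bound then follows from $Q_n=Q_Fe^{-\Delta_n}$ and Potter's bound for $Q_F$.

For $b>1/2$, the right side of \eqref{maximal} is $O(k^{2b-1})$. Hence
\[
\sqrt k\,\Delta_n(x)\lesssim\{k/Y(xt_n)\}^b\lesssim x^{b(1/\gamma+\eps)}.
\]
Since $b>1/2$ and $\eps>0$ are arbitrary, the third bound follows.
\end{proof}

\begin{lemma}[Convergence on compact intervals]\label{lem:compact}
Assume \eqref{RV} and \eqref{intermediate}. There is a probability space carrying $W_1$, $W_2$ and, for each $n$, a copy of the sample, on which almost surely
\[
t_n/h\to1,\qquad x_1\to\infty,\qquad\widehat p_k\to p,\qquad
\sup_{x\ge1}|w_{n,j}(x)-W_j(x^{-1/\gamma})|\to0\quad(j=1,2),
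\]
and \eqref{compact} holds.
\end{lemma}
\begin{proof}
\emph{The threshold.} By \eqref{gamma} and the central limit theorem, $\xi_n=\sqrt k\{1-n\bH(t_n)/k\}$ is asymptotically standard normal. Using quantile transforms, realize the thresholds so that $\xi_n\to\xi\sim\mathcal N(0,1)$ almost surely, independently of the variables in (F4). Since $t_n=U_H(1/\bH(t_n))$ almost surely, (F1) gives $t_n/h\to1$.

Write $s=x^{-1/\gamma}$ and $\pi_j(x)=\bH_j(xt_n)/\bH(t_n)$. The ratios in \eqref{RV} are monotone in $x$, so they converge uniformly on $[1,\infty]$. By (F5), uniformly in $x\ge1$,
\[
\pi_1(x)=-\int_x^\infty\frac{\bG(ut_n)}{\bG(t_n)}\,dQ_F(u)\to ps,\qquad
\pi_2(x)=\frac{\bH(xt_n)}{\bH(t_n)}-\pi_1(x)\to qs.
\]

\emph{The exceedances.} Given $t_n$, the $k$ pairs $(Z_l/t_n,\delta_l)$ with $Z_l>t_n$ are independent, with subsurvival functions $\pi_1$ and $\pi_2$. Note that $\pi_1(1)+\pi_2(1)=1$. Generate each pair from one of the uniform variables $U$ in (F4), as follows: it is uncensored and exceeds $x$ when $U<\pi_1(x)$, and it is censored and exceeds $x$ when $U>1-\pi_2(x)$. Draw the rest of the sample from its conditional law.

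The process $V(u)=B(u)+u\xi$ is a standard Wiener process on $[0,1]$. As $n\bH_j(xt_n)=(k-\sqrt k\,\xi_n)\pi_j(x)$, we have, uniformly in $x\ge1$,
\begin{align*}
w_{n,1}(x)&=\mathbb U_k(\pi_1(x)-)+\xi_n\pi_1(x)\longrightarrow V(ps)=:W_1(s),\\
w_{n,2}(x)&=-\mathbb U_k(1-\pi_2(x))+\xi_n\pi_2(x)\longrightarrow V(1)-V(1-qs)=:W_2(s).
\end{align*}
These limits use the increments of $V$ on $[0,p]$ and on $[p,1]$, so they are independent with the required covariances. Dividing by $\sqrt k$ shows that $\widehat p_k\to p$ and that $Y(xt_n+)/k\to s$ uniformly. Hence $x_1\to\infty$, and the nondecreasing functions $r_n(x)=k/Y(xt_n+)$ converge to $1/s$ locally uniformly.

\emph{The hazard error.} Put $\Lambda=-\log Q_F$ and $w_n=w_{n,1}+w_{n,2}$. Since $-d\bH_1=\bH\,d\Lambda_F$, the centering terms cancel in
\[
k^{-1/2}\,dM(xt_n)=-dw_{n,1}(x)-w_n(x)\,d\Lambda(x).
\]
Multiply by $k/Y(xt_n)=r_n(x-)$ and integrate by parts, using $r_n(1)=1$. For $x<x_1$ this gives the exact identity
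\[
\sqrt k\,\Delta_n(x)=w_{n,1}(1)-r_n(x)w_{n,1}(x)+\int_{(1,x]}w_{n,1}\,dr_n-\int_1^xr_nw_n\,d\Lambda.
\]
Both integrators are monotone, and $\Lambda(x)\to-p\log s$ locally uniformly. By (F5), the right side converges locally uniformly to
\[
W_1(1)-\frac{W_1(s)}s+\int_s^1\frac{W_1(v)}{v^2}\,dv-p\int_s^1\frac{W_1(v)+W_2(v)}{v^2}\,dv=\mathcal A(s).
\]
It follows also that $Q_n=Q_Fe^{-\Delta_n}\to x^{-1/\gamma_1}$ locally uniformly.
\end{proof}

\begin{remark}[The probability space]
The conclusions of Theorems~\ref{thm1}--\ref{thm3} depend only on the joint law of the $n$th sample, its exponent and $(W_1,W_2)$. They therefore hold for the original observations on an enlarged space, with Wiener processes $(W_{n,1},W_{n,2})$ drawn from the conditional law of $(W_1,W_2)$ given the sample and the exponent.
\end{remark}

\end{document}
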